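\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Determining The Number of Factors in Two-Way Factor Models with Strongly Cross-Correlated Noise:\\ From $p^\delta q^\omega=o(n^{1/2})$ to $p^\delta q^\omega=o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

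\begin{abstract}
We estimate the numbers of row and column factors in a $p\times q$ matrix-variate time series whose noise is nearly white in time and arbitrarily correlated across entries. For factor strength indices $\delta$ and $\omega$, the consistency theorem of Xia (2025) requires $p^\delta q^\omega=o(n^{1/2})$. We construct polynomial-time estimators that require only $\kappa p^\delta q^\omega=o(n)$, where $\kappa\in[1,p^\delta q^\omega]$ measures how far the strong noise directions overlap with the loading space. Generic loadings have $\kappa=1$, and then a ratio estimator with no threshold is consistent when $p^\delta q^\omega=o(n)$. The data may be non-Gaussian and polynomially strong mixing, and the number of diverging noise eigenvalues is unrestricted. The condition contains no logarithmic factor. It is necessary for every estimator when $\kappa$ is bounded, and for every $\kappa$ when $\delta+\omega\le1$. We also obtain the exact order of serial correlation that the noise may have.
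\end{abstract}

\section{Introduction}

Factor models summarize a large panel of time series by a few latent processes, and the first task in fitting one is to decide how many are needed. For vector-valued data, see Bai and Ng (2002), Lam and Yao (2012) and Li, Wang and Yao (2017). For matrix-valued data, Wang, Liu and Chen (2019) introduced a model with separate row and column loadings. They estimated it from autocovariances, which are unaffected at the population level by contemporaneous correlation in the noise.

At the sample level this correlation is costly. Let the factors have strength $p^{1-\delta}q^{1-\omega}$. One pervasive white-noise component adds an error of order $pq/\sqrt n$ to the sample autocovariance, and this error is smaller than the signal only if
\begin{equation}\label{old}
p^\delta q^\omega=o(n^{1/2}).
\end{equation}
Condition \eqref{old} is used by Wang, Liu and Chen (2019). It is also the condition of the main theorem of Xia (2025, Theorem 3.3), which asserts the consistency of max-type and sum-type ratio estimators when the noise covariances are bounded entrywise and the noise autocovariances are $O(1/n)$. See also Xia, Li and Liang (2025).

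Weaker factors have been handled by restricting the noise. Han, Chen and Zhang (2022) treat matrix and tensor series with serially independent Gaussian noise. Their conditions involve the largest noise eigenvalue, and are much weaker than \eqref{old} when it is bounded. For vector series, Qiao, Wang, Yao and Zhang (2025) weight the autocovariances by a truncated inverse covariance. They obtain consistency under $p^\delta=o(n)$ and $n=O(p)$, for noise that is a bounded linear transform of i.i.d.\ variables. Neither result gives a gain over \eqref{old} when the noise has a pervasive component. Gao and Tsay (2022, 2023) allow a few diverging noise eigenvalues and select the order by sequential white-noise tests. They also report that eigenvalue ratios tend to count such eigenvalues as factors.

In this paper we replace \eqref{old} by
\begin{equation}\label{new}
\kappa\,p^\delta q^\omega=o(n),
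\end{equation}
without restricting the spectrum of the noise. Here $\kappa$ is a noise-to-signal ratio for the loading space, defined in Condition (C6). The value $\kappa=p^\delta q^\omega$ is always admissible, so \eqref{old} is the worst case of \eqref{new}. Typically $\kappa=1$, and the required sample size is then the square root of the earlier one. To reach \eqref{new} we add a moment equivalence condition, which we show cannot be dropped, and we ask the mixing coefficients to decay slightly faster than $h^{-2}$. Without these two additions, a version of our estimator is still consistent under \eqref{old}. We also relax the bound on the noise autocovariances from $O(1/n)$ to $o(p^{-\delta}q^{-\omega})$, which is the limit of identifiability.

Our method searches for a few linear combinations of the past that predict the factors and have small variance. These serve as instruments, and the ranks are read from the covariances between $Y_t$ and the instruments. Whitening before looking for serial dependence goes back to Box and Tiao (1977). In high dimensions the closest construction is that of Qiao et al.\ (2025), whose weighted statistic also has noise level (dimension)$/n$. Under strong mixing and few moments, however, only second moments of the sampling error are readily available. We therefore locate the instruments by repeatedly halving a singular subspace on fresh data. This adapts the median elimination idea of Even-Dar, Mannor and Mansour (2006), and it is what avoids a logarithmic loss.

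Section 2 gives the model and the conditions. Section 3 defines the estimators and states the upper and lower bounds. Section 4 discusses examples, and Section 5 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_j(\cdot)$ for the $j$-th largest singular value. The column space of $A$ is $\mathcal M(A)$, and $\preceq$ is the positive semidefinite order. For a random vector, $\|\xi\|_{L^a}=(\E\|\xi\|^a)^{1/a}$. The notation $a_n\lesssim b_n$ means $a_n=O(b_n)$, and $\asymp$ means that both directions hold. Limits are taken as $n\to\infty$. The model may vary with $n$, and all implicit constants are uniform in $n$ and $t$.

\section{Methodology}

\subsection{Two-way Factor Models}

We observe
\begin{equation}\label{model}
Y_t=RF_tC^\top+E_t,\qquad t=1,\dots,n,
\end{equation}
where $R$ is $p\times r$, $C$ is $q\times c$, and $r,c\ge1$ are fixed and unknown. Let $y_t,f_t,e_t$ be the vectorizations of $Y_t,F_t,E_t$. Then $y_t=Af_t+e_t$ with $A=C\otimes R$. Let the $rc$ columns of $U$ be an orthonormal basis of $\mathcal M(A)$. Put
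\[
d=pq,\qquad s=p^\delta q^\omega,\qquad \lambda=d/s,\qquad \Sigma=\Cov(y_t),\qquad \Sigma_e=\Cov(e_t).
\]
The lag-$h$ autocovariance decomposes as
\[
\Gamma_h=\Cov(y_{t+h},y_t)=\Gamma_h^0+\Xi_h,\qquad \Gamma_h^0=A\Cov(f_{t+h},y_t),\quad \Xi_h=\Cov(e_{t+h},y_t).
\]

\subsection{Regularity Conditions}

Fix an integer $h_0\ge1$ and a constant $\gamma>2$.

\begin{assumption}\label{A1}\rm\hfill
\begin{itemize}
\item[(C1)] For some $\delta,\omega\in[0,1]$, the squared singular values of $R$ are all $\asymp p^{1-\delta}$, and those of $C$ are all $\asymp q^{1-\omega}$.
\item[(C2)] The process $(f_t,e_t)$ is centered and weakly stationary. Its strong mixing coefficients satisfy $\sum_{h\ge1}\alpha(h)^{1-2/\gamma}\lesssim1$.
\item[(C3)] The entries of $F_t$ and $E_t$ have uniformly bounded moments of order $2\gamma$. Uniformly over unit vectors $x\in\mathbb R^r$ and $x'\in\mathbb R^c$,
\[
\sum_{h=1}^{h_0}\|\Cov(F_{t+h}^\top x,f_t)\|_F^2\gtrsim1,\qquad
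\sum_{h=1}^{h_0}\|\Cov(F_{t+h}x',f_t)\|_F^2\gtrsim1 .
\]
\item[(C4)] For some $\rho=\rho_n\ge0$, $\|\Xi_h\|_F\le d\rho$ for $1\le h\le h_0$.
\item[(C5)] $\|\Cov(f_{t+h},e_t)\|=o(\lambda^{1/2})$ for $1\le h\le h_0$.
\item[(C6)] For some $\kappa=\kappa_n\in[1,s]$ there is a $d\times rc$ matrix $V$ with $U^\top V=I$, $\|V\|\lesssim1$ and $\|V^\top\Sigma_eV\|\lesssim\kappa\lambda$.
\end{itemize}
\end{assumption}

Conditions (C1)--(C5) follow Xia (2025), with the moment bound on the noise made explicit. The two lower bounds in (C3) hold whenever the row and column autocovariance matrices of the factors used there are uniformly nonsingular. We do not need their eigenvalues to be distinct. The conditions of that paper on the noise autocovariances give (C4) with $\rho=O(1/n)$. Condition (C6) is no restriction, because it holds with $V=U$ and $\kappa=s$. It records how much noise is left when the factors are extracted by a bounded linear filter.

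The next assumption depends on a level $k=k_n\in[1,n]$, which is an input of the procedure. Put
\[
\tau_*=d/k,\qquad \Sigma_*=\Sigma+\tau_*I .
\]

\begin{assumption}\label{A2}\rm\hfill
\begin{itemize}
\item[(D1)] $\|u^\top y_t\|_{L^{2\gamma}}^2\lesssim u^\top\Sigma_*u$ uniformly over $u\in\mathbb R^d$.
\item[(D2)] There are constants $a>a_0>0$ such that $\alpha(h)\lesssim h^{-a}$ and $k^2\le n^{a_0}$.
\end{itemize}
\end{assumption}

Conditions (C1) and (C3) give $\|y_t\|_{L^{2\gamma}}^2\lesssim d$, and (C2) gives $\alpha(h)\lesssim h^{-\gamma/(\gamma-2)}$. Hence \emph{for $k=1$, Assumption \ref{A2} follows from Assumption \ref{A1}}. Our default choice is $k=n$, and the assumption at this level implies it at all lower levels. For $k=n$, (D1) holds if $y_t$ is any linear function of independent standardized variables with bounded moments of order $2\gamma$. Condition (D2) holds if $\alpha(h)\lesssim h^{-a}$ for some $a>2$, which follows from (C2) when $\gamma<4$.

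\section{The Multi-Scale Procedure for Identifying The Numbers of Factors}

\subsection{Transformed Factor Models}

For $w\in\mathbb R^d$ and $h\ge1$, multiply \eqref{model} by the scalar instrument $w^\top y_{t-h}$:
\[
Y_t\,(w^\top y_{t-h})=R\,\{F_t(w^\top y_{t-h})\}\,C^\top+E_t\,(w^\top y_{t-h}).
\]
If $\Xi_h=0$, the mean of this series has its columns in $\mathcal M(R)$ and its rows in $\mathcal M(C)$. If the instrument has unit variance, the sample mean has squared Frobenius error $O_p(d/n)$, whatever $\Sigma_e$ is. Condition (C6) supplies unit-variance instruments for which the mean has squared norm of order at least $\lambda/\kappa$. Comparing $\lambda/\kappa$ with $d/n$ leads to \eqref{new}. It remains to find such instruments from the data.

Let $l_0=\lfloor\log_2k\rfloor$. Choose intervals $I_0,I_1,\dots,I_{l_0+1},I',I''$ in $\{1,\dots,n\}$, in this time order, with
\[
|I_0|=|I'|=|I''|=\lfloor n/10\rfloor,\qquad |I_j|=b_j=\lfloor n/(10j^2)\rfloor\quad(j\ge1).
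\]
Each interval is preceded by a gap of the same length. This uses fewer than $0.93n$ time points. Write
\[
\wh\Gamma_h(I)=|I|^{-1}\sum_{t\in I}y_ty_{t-h}^\top,\qquad \wh\Sigma=\wh\Gamma_0(I_0).
\]

Fix an integer $m\ge rc$. For each scale $l=0,\dots,l_0$ and lag $h=1,\dots,h_0$, start from
\[
L_0=W_0=(\wh\Sigma+\tau_lI)^{-1/2},\qquad \tau_l=d/2^l .
\]
For $j=1,\dots,l+1$, let $m_j=m2^{l+1-j}$. Let $O_j$ and $\wt O_j$ contain the leading $m_j$ left and right singular vectors of $L_{j-1}^\top\wh\Gamma_h(I_j)W_{j-1}$, or all of them if there are fewer. Set
\begin{equation}\label{halve}
L_j=L_{j-1}O_j,\qquad W_j=W_{j-1}\wt O_j .
\end{equation}
Denote the final matrices by $L_{l,h}$ and $W_{l,h}$. Each has at most $m$ columns.

The appropriate scale depends on the unknown $\kappa\lambda$. We call scale $l$ \emph{active} if
\begin{equation}\label{active}
\max_{1\le h\le h_0}\|L_{l,h}^\top\wh\Gamma_h(I')W_{l,h}\|_F^2\ge 2^l/n .
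\end{equation}
The $i$-th active scale, in increasing order of $l$, receives the weight $\pi_l=i^{-2}$. Inactive scales receive $\pi_l=0$. Thus $\sum_l\pi_l<2$.

\subsection{Sum-type estimators}

Let $\bar X_h(w)=|I''|^{-1}\sum_{t\in I''}Y_t(w^\top y_{t-h})$, so that $\vect\bar X_h(w)=\wh\Gamma_h(I'')w$. With $w$ running over the columns of $W_{l,h}$, define
\begin{equation}\label{M}
\wh M_1=\frac nd\sum_{l,h,w}\pi_l\,\bar X_h(w)\bar X_h(w)^\top,\qquad
\wh M_2=\frac nd\sum_{l,h,w}\pi_l\,\bar X_h(w)^\top\bar X_h(w).
\end{equation}
The sum-type statistics are
\[
\wh G_i=\sum_{j\ge i}\sigma_j(\wh M_1),\qquad \wt G_i=\sum_{j\ge i}\sigma_j(\wh M_2),
\]
with $\wh G_{p+1}=\wt G_{q+1}=0$. As in Xia (2025), $\wh G_i$ measures the serial dependence that is left after $i-1$ row directions have been removed. We consider a ratio rule and, for a sequence $\zeta_n>0$, a threshold rule:
\begin{equation}\label{est}
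\wh r_{\rm R}=\arg\max_{1\le i\le p}\frac{1+\wh G_i}{1+\wh G_{i+1}},\qquad
\wh r_{\rm T}=\#\{i:\wh G_i>\zeta_n\}.
\end{equation}
The estimators $\wh c_{\rm R}$ and $\wh c_{\rm T}$ are defined in the same way from $\wt G_i$. Adding a constant to both terms of a ratio is a standard device; see Xia, Xu and Zhu (2015).

\begin{algorithm}[H]
\caption{Multi-scale procedure for the numbers of factors}
\textbf{Input:} $Y_1,\dots,Y_n$; lag bound $h_0$; integer $m\ge rc$; level $k$ (default $k=n$).
\begin{algorithmic}[1]
\STATE Compute $\wh\Sigma$ on $I_0$.
\STATE For each scale and lag, run the halving steps \eqref{halve} on $I_1,I_2,\dots$.
\STATE Obtain the weights from \eqref{active} on $I'$.
\STATE Form \eqref{M} on $I''$ and apply \eqref{est}.
\end{algorithmic}
\end{algorithm}

The algorithm needs $O(\log^2n)$ singular value decompositions. Its construction does not use $\delta$, $\omega$ or $\kappa$.

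\subsection{Asymptotic Properties of The Estimators}

Define
\[
\bk=\max(\kappa,s/k),\qquad \Lambda=\frac{n}{s\bk},\qquad \ell=1+\log\min(\Lambda,s/\bk).
\]
If $k=n\ge s$, then $\bk=\kappa$. If $k=1$, then $\bk=s$.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, $\wh G_{r+1}+\wt G_{c+1}=O_p(1+nk\rho^2)$.
\end{theorem}

\begin{theorem}\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, if $\Lambda\to\infty$ and $s\rho\to0$, then
\[
1/\wh G_r+1/\wt G_c=O_p(\ell^2/\Lambda).
\]
\end{theorem}

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\Lambda\to\infty$.
\begin{itemize}
\item[\rm(i)] If $1+nk\rho^2=o(\zeta_n)$ and $\zeta_n=o(\Lambda/\ell^2)$, then $P(\wh r_{\rm T}=r,\ \wh c_{\rm T}=c)\to1$.
\item[\rm(ii)] If $nk\rho^2\lesssim1$ and $\kappa\lesssim\max(1,s/k)$, then $P(\wh r_{\rm R}=r,\ \wh c_{\rm R}=c)\to1$.
\end{itemize}
\end{theorem}

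\begin{corollary}\label{Cor}
Let Assumption \ref{A1} hold. In {\rm(a)--(c)}, let Assumption \ref{A2} hold at level $n$.
\begin{itemize}
\item[\rm(a)] If $\kappa\lesssim1$, $\rho\lesssim1/n$ and $p^\delta q^\omega=o(n)$, the ratio estimators with $k=n$ are consistent.
\item[\rm(b)] If $\rho\lesssim1/n$ and $\kappa p^\delta q^\omega=o(n)$, the threshold estimators with $k=n$ are consistent for every $\zeta_n\to\infty$ with $\zeta_n^2\le n/(\kappa p^\delta q^\omega)$.
\item[\rm(c)] If $\rho=o(p^{-\delta}q^{-\omega})$ and $\kappa p^\delta q^\omega=o(n)$, the threshold estimators are consistent for suitable $k$ and $\zeta_n$, depending only on $(n,s,\kappa,\rho)$.
\item[\rm(d)] If $\rho\lesssim n^{-1/2}$ and \eqref{old} holds, the ratio estimators with $k=1$ are consistent.
\end{itemize}
\end{corollary}

\begin{remark}
When $nk\rho^2\lesssim1$, Theorems \ref{T1} and \ref{T2} give $\wh G_{r+1}/\wh G_r=O_p(\ell^2s\bk/n)$. Since $\ell^2\bk\lesssim s$, this is never worse than the rate $p^{2\delta}q^{2\omega}/n$ in Theorems 3.1 and 3.2 of Xia (2025). In case (a) it is $O_p\{(s/n)\log^2(n/s)\}$. The factor $\ell$ does not affect the condition for consistency, because $\ell\le1+\log\Lambda$.
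\end{remark}

The next theorem shows that these conditions reflect the problem and not the method.

\begin{theorem}\label{T4}
Let $p\ge\max(q,2)$, and let $\delta,\omega,\kappa,\rho$ be given. Suppose that one of the following holds:
\[
{\rm(a)}\ \ s\rho\gtrsim1;\qquad
{\rm(b)}\ \ n\lesssim\min(\kappa s,\ \kappa^2p);\qquad
{\rm(c)}\ \ n\lesssim s^2 .
\]
Then for every estimator $\check r$ there is a sequence of models satisfying Assumption \ref{A1}, with $r\in\{1,2\}$ and $c=1$, along which $P(\check r\ne r)\ge1/4$.

In {\rm(a)} and {\rm(b)} the models are Gaussian and satisfy Assumption \ref{A2} at level $n$. In {\rm(b)} and {\rm(c)} the noise is white. In {\rm(c)}, Condition {\rm(C6)} holds with $\kappa=1$. For $q>p$, exchange rows and columns.
\end{theorem}

\begin{remark}\label{sharp}
Part (a) shows that $\rho=o(p^{-\delta}q^{-\omega})$ is necessary. For $\rho\asymp1/n$ and bounded $\kappa$, it also shows that \eqref{new} is necessary. Part (b) shows that \eqref{new} is necessary when $\kappa\gtrsim s/\max(p,q)$, even for Gaussian white noise. This covers every $\kappa$ if $\delta+\omega\le1$. Hence, for $\delta+\omega\le1$ and under Assumption \ref{A2} at level $n$, consistent estimation over the model class is possible \emph{if and only if}
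\[
\kappa p^\delta q^\omega=o(n)\qquad\text{and}\qquad \rho=o(p^{-\delta}q^{-\omega}).
\]
Finally, (D2) is automatic for $\gamma<4$, so part (c) shows that \eqref{old} cannot be relaxed without a condition such as (D1).
\end{remark}

\section{Examples}

\begin{example}
The second simulation design of Xia (2025) has Gaussian AR(1) factors and i.i.d.\ Gaussian noise with covariance
\[
\Sigma_e=(0.9I_q+0.1\,\mathbf 1\mathbf 1^\top)\otimes(0.9I_p+0.1\,\mathbf 1\mathbf 1^\top).
\]
This matrix has $p+q-1$ diverging eigenvalues, and the largest is of order $pq$. Let $\Pi=(I_q-\mathbf 1\mathbf 1^\top/q)\otimes(I_p-\mathbf 1\mathbf 1^\top/p)$, so that $\Sigma_e\Pi=0.81\Pi$. Suppose each loading space makes an angle bounded away from zero with the constant vector. Then $V=\Pi U(U^\top\Pi U)^{-1}$ satisfies (C6) with $\kappa=1$. For $p=q$ and $\delta=\omega=1/2$, condition \eqref{old} requires $n/p^2\to\infty$, whereas Corollary \ref{Cor}(a) requires only $n/p\to\infty$.
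\end{example}

\begin{example}
Let $\Sigma_e$ be \emph{any} covariance matrix with bounded entries. Draw the entries of $p^{\delta/2}R$ and $q^{\omega/2}C$ independently from the uniform distribution on $(-1,1)$, with $p,q,\lambda\to\infty$. Then $\E\tr(A^\top\Sigma_eA)=rc\tr(\Sigma_e)/(9s)\lesssim\lambda$, so $\|U^\top\Sigma_eU\|=O_p(1)$. With probability tending to one, (C6) holds with $V=U$ and $\kappa=1$.
\end{example}

\section{Conclusion}

Under arbitrary contemporaneous noise correlation, the numbers of row and column factors can be determined once $\kappa p^\delta q^\omega=o(n)$. For generic loadings, a sample size linear in $p^\delta q^\omega$ thus replaces a quadratic one.

Some limitations remain. The upper and lower bounds do not match when $\kappa\to\infty$ and $\kappa=o\{s/\max(p,q)\}$, which can happen only if $\delta+\omega>1$. We do not know whether (D2) is needed. The choices in Corollary \ref{Cor}(c) are not data-driven. Our results concern the new estimators and are asymptotic; we have not studied their finite-sample behavior.

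\appendix
\section*{Appendix: Lemmas and Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}

We use two published inequalities. The first is Lemma 2.2 of Dehling and Philipp (1982). Let $\xi,\xi'$ take values in a separable Hilbert space and be measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. Then, for $2<\gamma'\le\infty$,
\begin{equation}\label{DP}
|\E\langle\xi,\xi'\rangle-\langle\E\xi,\E\xi'\rangle|\le15\,\alpha^{1-2/\gamma'}\|\xi\|_{L^{\gamma'}}\|\xi'\|_{L^{\gamma'}} .
\end{equation}
The second is due to Lieb and Thirring (1976): for matrices $X,X'\succeq0$ and integers $i\ge1$,
\begin{equation}\label{LT}
\tr\{(XX')^i\}\le\tr(X^iX'^{\,i}).
\end{equation}

\subsection{Two lemmas}

Assumptions \ref{A1} and \ref{A2} are in force, and $n$ is large. Fix $\eta\in(0,1/2)$ with $a(1-\eta)\ge a_0+4\eta$. A \emph{block} is an interval $I$ of length $b\ge n^{1-\eta}$ preceded by a gap of length $b$. A random quantity is \emph{predictable} if it is a function of the observations before this gap. All intervals in Section 3.1 are blocks. For $0\le h\le h_0$, put
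\[
Z=\wh\Gamma_h(I)-\Gamma_h,\qquad \bar Z=Z\,\mathbf 1\{\|Z\|_F^2\le\mathcal R\},\qquad \mathcal R=d^2n^{3\eta-1}.
\]

\begin{lemma}\label{L1}
We have $\E\|Z\|_F^2\lesssim d^2/b$ and $P(Z\ne\bar Z)\lesssim n^{-2\eta}$. Let $P,Q\succeq0$ be predictable matrices with $\tau_*\tr P\le x$ and $\tau_*\tr Q\le x'$, where $x,x'$ are non-random. Then
\begin{align}
\E\tr(P\bar ZQ\bar Z^\top)&\lesssim b^{-1}\E\{\tr(P\Sigma_*)\tr(Q\Sigma_*)\}+xx'n^{-1-\eta},\label{d1}\\
\E\tr(\bar ZQ\bar Z^\top)&\lesssim db^{-1}\E\tr(Q\Sigma_*)+\tau_*x'n^{-1-\eta},\label{d2}\\
|\E\tr(Q\bar Z)|&\lesssim b^{-1/2}\E\tr(Q\Sigma_*)+x'n^{-1/2}.\label{d3}
\end{align}
The same bounds hold with $\bar Z^\top$ in place of $\bar Z$. In particular, if $\tr(P\Sigma_*)\le x$ and $\tr(Q\Sigma_*)\le x'$, then \eqref{d1} is $\lesssim xx'/b$ and \eqref{d2} is $\lesssim dx'/b$.
\end{lemma}

\begin{proof}
Let $\xi_t$ be a vector-valued function of $(y_{t-h},y_t)$. By (C2) and \eqref{DP} with $\gamma'=\gamma$,
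\[
\E\Big\|b^{-1}\sum_{t\in I}(\xi_t-\E\xi_t)\Big\|^2\lesssim b^{-1}\max_t\|\xi_t\|_{L^\gamma}^2 .
\]
Apply this to $y_ty_{t-h}^\top$ and to its products with fixed vectors $u,w$. The Cauchy--Schwarz inequality, $\|y_t\|^2_{L^{2\gamma}}\lesssim d$ and (D1) give
\begin{equation}\label{fixed}
\E\|Z\|_F^2\lesssim\frac{d^2}b,\quad
\E\|Zw\|^2+\E\|Z^\top w\|^2\lesssim\frac{d\,w^\top\Sigma_*w}{b},\quad
\E(u^\top Zw)^2\lesssim\frac{u^\top\Sigma_*u\;w^\top\Sigma_*w}{b}.
\end{equation}
Markov's inequality now bounds $P(Z\ne\bar Z)$.

If $(P,Q)$ were independent of $Z$, then \eqref{fixed} and the spectral decompositions of $P$ and $Q$ would give the first terms in \eqref{d1}--\eqref{d3}. To bound the effect of dependence, write the three traces as Frobenius inner products:
\[
\langle Q\otimes P,\ \vect\bar Z\,(\vect\bar Z)^\top\rangle,\qquad \langle Q,\bar Z^\top\bar Z\rangle,\qquad \langle Q,\bar Z\rangle .
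\]
Let $\alpha_b=\alpha(b+1-h_0)$. By \eqref{DP} with $\gamma'=\infty$, the expectations differ from their values under independence by at most $15$ times
\[
\alpha_b\mathcal Rxx'/\tau_*^2,\qquad \alpha_b\mathcal Rx'/\tau_*,\qquad \alpha_b\mathcal R^{1/2}x'/\tau_* ,
\]
respectively. By (D2),
\[
\alpha_b\mathcal R\lesssim\tau_*^2k^2n^{3\eta-1-a(1-\eta)}\le\tau_*^2n^{-1-\eta},
\]
and $\alpha_b\mathcal R^{1/2}\le(\alpha_b\mathcal R)^{1/2}$. This proves \eqref{d1}--\eqref{d3}. The last claim uses $\tau_*I\preceq\Sigma_*$ and $\tau_*\le d$.
\end{proof}

The second lemma shows that empirical whitening controls population variances. Its proof follows the barrier method of Srivastava and Vershynin (2013). We use an inverse-power potential and inequality \eqref{LT} as in Allen-Zhu, Liao and Orecchia (2015) and Lee and Sun (2015).

\begin{lemma}\label{L2}
Let $\Omega_T=\{\Sigma_*\preceq T(\wh\Sigma+\tau_*I)\}$. Then $\lim_{T\to\infty}\liminf_nP(\Omega_T)=1$.
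\end{lemma}

\begin{proof}
Let $b=\lceil n^{1-\eta}\rceil$ and $N=\lfloor|I_0|/(2b)\rfloor\asymp n^\eta$. Place $N$ blocks of length $b$, together with their gaps, inside $I_0$. Let $\Delta_j$ be the matrix $\bar Z$ for the $j$-th block and $h=0$. Then $\Sigma+\Delta_j\succeq0$. By Lemma \ref{L1}, with probability tending to one no truncation occurs, and in that case
\begin{equation}\label{sub}
N^{-1}\sum_{j\le N}(\Sigma+\Delta_j)\preceq3\wh\Sigma .
\end{equation}

\emph{The potential.} Let $T\ge1$, $\tau=T\tau_*$ and
\[
S_j=N\tau I+N\Sigma/4+\sum_{i\le j}(\Sigma/2+\Delta_i),\qquad 0\le j\le N.
\]
Note that $S_j+N\Sigma\succeq N\tau I$. Fix an integer $\nu\ge1+1/\eta$, and a constant $K_0\ge1$ such that
\begin{equation}\label{taylor}
(1+x)^{-i}\le1-ix+K_0ix^2\qquad(x\ge-1/2,\ i\in\{1,\nu\}).
\end{equation}
Let $0<\theta\le1/(2K_0)$. For $S\succ0$, define
\[
H=S^{-1/2}\Sigma S^{-1/2},\qquad \Phi(S)=\frac{\tr H}{\theta b}+\frac{\tr H^\nu}{\theta^\nu},\qquad
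\wt H=\frac H{\theta b}+\frac{\nu H^\nu}{\theta^\nu}.
\]
Stop the sequence at the first $j$ with $\Phi(S_j)>1$.

\emph{One step.} Suppose the sequence has not stopped by time $j-1$. Write $S=S_{j-1}$ and $\Delta=\Delta_j$. Then $\|H\|\le\theta$, $\tr H\le\theta b$ and $\tr\wt H\le\nu$. We have
\[
S_j=S^{1/2}(I+D)S^{1/2},\qquad D=H/2+S^{-1/2}\Delta S^{-1/2}\succeq-H/2\succeq-I/2 .
\]
In particular $S_j\succ0$. By \eqref{LT}, $\tr\{(\Sigma S_j^{-1})^i\}\le\tr\{H^i(I+D)^{-i}\}$. Hence \eqref{taylor} gives
\[
\Phi(S_j)-\Phi(S)\le-\tr(\wt HD)+K_0\tr(\wt HD^2).
\]
Put $J=S^{-1/2}\wt HS^{-1/2}$ and $g=\tr(\wt HH)=\tr(J\Sigma)$. Since $D^2\preceq H^2/2+2(S^{-1/2}\Delta S^{-1/2})^2$ and $K_0\|H\|\le1/2$,
\begin{equation}\label{step}
\Phi(S_j)-\Phi(S)\le-g/4-\tr(J\Delta)+2K_0\tr(J\Delta S^{-1}\Delta).
\end{equation}

From $S+N\Sigma\succeq N\tau I$ we get $\tau S^{-1}\preceq N^{-1}I+H$. Therefore
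\[
\tau\tr J\le\nu/N+g\le2\nu,\qquad \tr(J\Sigma_*)\le2g+\nu/(NT).
\]
Next let
\[
Q=S^{-1}-(S+N\Sigma)^{-1}=S^{-1/2}NH(I+NH)^{-1}S^{-1/2}.
\]
Then $S^{-1}\preceq(N\tau)^{-1}I+Q$. Also $\tau\tr Q\le\tr H$ and $\tr(Q\Sigma)\le\tr H$, so $\tr(Q\Sigma_*)\le2\theta b$.

Set $J$, $Q$ and $g$ equal to zero after stopping. They are predictable for the $j$-th block, so Lemma \ref{L1} applies to the terms of \eqref{step}. Since $d/(N\tau b)\lesssim1/T$, the expected increment of the stopped potential is at most
\[
-\tfrac14\E g+K_1(\theta+T^{-1}+b^{-1/2})\{2\E g+\nu/(NT)\}+K_1(bn^{-1-\eta}+n^{-1/2}),
\]
where $K_1$ does not depend on $\theta$ or $T$. Fix $\theta$ small enough. For all large $T$ and $n$, the expected increment is then at most $O\{1/(NT)\}+o(1/N)$.

\emph{Conclusion.} At $S_0$ we have $\|H\|\le4/N$ and $\tr H\le\tr\Sigma/(N\tau)\lesssim b/T$. Thus
\[
\Phi(S_0)\lesssim T^{-1}+bN^{1-\nu}=T^{-1}+o(1).
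\]
By Markov's inequality, the probability of stopping by time $N$ is $O(1/T)+o(1)$. If there is no stopping, then $S_N\succ0$, and \eqref{sub} gives $\Sigma\preceq4T\tau_*I+12\wh\Sigma$. This proves the lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{T1}--\ref{T3} and Corollary \ref{Cor}}

We give the arguments for the rows. For the columns, replace $I_q\otimes x^\top$ by $x^\top\otimes I_p$ throughout.

Let $\mathcal G_T$ be the event that $\Omega_T$ holds and that $Z=\bar Z$ for all lags on all of $I_1,\dots,I_{l_0+1},I',I''$. There are $O(\log n)$ such blocks. By Lemmas \ref{L1} and \ref{L2}, $\lim_{T\to\infty}\liminf_nP(\mathcal G_T)=1$. It is therefore enough to argue on $\mathcal G_T$ for fixed $T$. We write $\E_T(\cdot)=\E(\cdot\,\mathbf 1_{\mathcal G_T})$ and let constants depend on $T$. When applying Lemma \ref{L1}, we replace $Z$ by $\bar Z$ and multiply the predictable matrices by $\mathbf 1_{\Omega_T}$.

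At scale $l$, every $W_j$ satisfies $W_j^\top(\wh\Sigma+\tau_lI)W_j=I$, and $\tau_l\ge\tau_*$. Hence
\begin{equation}\label{W}
\|W_j\|^2\le1/\tau_l,\qquad W_j^\top\Sigma_*W_j\preceq TI\quad\text{on }\Omega_T .
\end{equation}
The same holds for $L_j$. Also $\Gamma_h^0$ has rank at most $rc$, and $\|\Gamma_h^0\|_F\lesssim\lambda$ by (C1), (C3) and (C5). Let $Z_h'$ and $Z_h''$ denote the errors $Z$ on $I'$ and $I''$.

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\Pi^\perp$ be the projection onto $\mathcal M(R)^\perp$. Then $\wh G_{r+1}\le\tr(\Pi^\perp\wh M_1)$ and $(I_q\otimes\Pi^\perp)\Gamma_h^0=0$. Therefore
\begin{equation}\label{noise}
\wh G_{r+1}\le\frac{2n}{d}\sum_{l,h}\pi_l\big(\|Z_h''W_{l,h}\|_F^2+\|\Xi_hW_{l,h}\|_F^2\big).
\end{equation}
The matrix $Q=\sum_l\pi_lW_{l,h}W_{l,h}^\top$ is predictable for $I''$, and $\tr(Q\Sigma_*)\le2mT$ on $\Omega_T$. By Lemma \ref{L1}, $\E_T\sum_l\pi_l\|Z_h''W_{l,h}\|_F^2\lesssim d/n$. By (C4) and \eqref{W}, $\|\Xi_hW_{l,h}\|_F^2\le dk\rho^2$. So the right side of \eqref{noise} is $O_p(1+nk\rho^2)$.
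\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $1\le s/\bk\le k$, there is a non-random scale $l\in\{0,\dots,l_0\}$ with $2^l\le s/\bk<2^{l+1}$. Write $\tau=\tau_l$ and $B=(\wh\Sigma+\tau I)^{-1/2}$. Then
\begin{equation}\label{scale}
\bk\lambda\le\tau<2\bk\lambda,\qquad \frac{2^l}n\le\frac1{\Lambda\bk^2},\qquad \frac{\lambda^2}{\tau}\asymp\frac{\Lambda d}{n},\qquad
\frac{\|\Xi_h\|_F}{\tau}\le\frac{s\rho}{\bk}.
\end{equation}

\emph{Step 1: halving preserves the signal.} Fix $h$ and put $\Theta_j=L_j^\top\Gamma_hW_j$. Then $\Theta_j=O_j^\top\Theta_{j-1}\wt O_j$ and $\|\Theta_j\|_F\lesssim1/\bk$. The matrix decomposed at stage $j$ is
\[
\wh\Theta=\Theta_{j-1}+N_j,\qquad N_j=L_{j-1}^\top ZW_{j-1},
\]
where $Z$ is the error on $I_j$. We claim that
\begin{equation}\label{Nj}
\E_T\|N_j\|_F^2\lesssim\frac{m_j^2}{b_j},\qquad
\E_T\big(\|N_j\Theta_{j-1}^\top\|_F^2+\|N_j^\top\Theta_{j-1}\|_F^2\big)\lesssim\frac{m_j}{\bk^2b_j}.
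\end{equation}
For $j\ge2$, the matrices $L_{j-1}$ and $W_{j-1}$ have at most $2m_j$ columns. Apply \eqref{d1} with $P=L_{j-1}L_{j-1}^\top$, and with $Q=W_{j-1}W_{j-1}^\top$ or $Q=W_{j-1}\Theta_{j-1}^\top\Theta_{j-1}W_{j-1}^\top$. By \eqref{W}, the traces of these three matrices against $\Sigma_*$ are $\lesssim m_j$, $m_j$ and $\bk^{-2}$. The transposed term is symmetric. For $j=1$, use instead $\|B\|^2\le1/\tau$ and $d/\tau\le m_1$, together with $\E\|Z\|_F^2\lesssim d^2/b_1$ and \eqref{d2}. This proves \eqref{Nj}.

The matrix $\wh\Theta$ is the sum of a matrix of rank at most $m$ and the matrix $L_{j-1}^\top\Xi_hW_{j-1}+N_j$. Since $m_j+1-m\ge m_j/m$, Weyl's inequality gives
\[
\sigma_{m_j+1}(\wh\Theta)\lesssim m_j^{-1/2}\big(s\rho/\bk+\|N_j\|_F\big).
\]
Let $\Pi=I-O_jO_j^\top$, so that $\|\Pi\wh\Theta\|=\sigma_{m_j+1}(\wh\Theta)$. Then
\[
\|\Pi\Theta_{j-1}\|^2\le\|\Pi\Theta_{j-1}\Theta_{j-1}^\top\|
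\le\sigma_{m_j+1}(\wh\Theta)\,\|\Theta_{j-1}\|+\|N_j\Theta_{j-1}^\top\|_F .
\]
The analogous bound holds for $\|\Theta_{j-1}(I-\wt O_j\wt O_j^\top)\|^2$. Put $\varepsilon_j=\|\Theta_{j-1}-O_j\Theta_j\wt O_j^\top\|$. By \eqref{scale} and \eqref{Nj},
\[
\E_T\varepsilon_j^2\lesssim\frac1{\bk}\Big\{\Big(\frac{m_j}{b_j}\Big)^{1/2}+\frac{s\rho}{\bk m_j^{1/2}}\Big\}
\lesssim\frac1{\bk^2}\Big\{\Lambda^{-1/2}j2^{-j/2}+s\rho\,2^{-(l+1-j)/2}\Big\}.
\]
The square roots of both terms have sums over $1\le j\le l+1$ that are bounded independently of $l$. More precisely,
\[
\E_T\sum_j\varepsilon_j\lesssim\bk^{-1}\{\Lambda^{-1/4}+(s\rho)^{1/2}\}.
\]
Let $O=O_1\cdots O_{l+1}$ and $\wt O=\wt O_1\cdots\wt O_{l+1}$, so that $W_{l,h}=B\wt O$. Telescoping gives
\begin{equation}\label{keep}
\|B\Gamma_hB-O\Theta_{l+1}\wt O^\top\|=o_p(1/\bk).
\end{equation}
Together with the last bound in \eqref{scale}, this implies
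\begin{equation}\label{keep2}
\|B\Gamma_h^0B(I-\wt O\wt O^\top)\|=o_p(1/\bk).
\end{equation}

\emph{Step 2: the instruments detect every row direction.} Take $V$ from (C6). Since $\E\tr(V^\top\wh\Sigma V)=\tr(V^\top\Sigma V)\lesssim\kappa\lambda$,
\begin{equation}\label{BV}
\|B^{-1}V\|^2=\|V^\top(\wh\Sigma+\tau I)V\|=O_p(\tau).
\end{equation}
Because $V^\top U=I$, we have $\Gamma_h^0=UV^\top\Gamma_h^0$. Hence
\[
\Gamma_h^0V=\Gamma_h^0W_{l,h}\wt O^\top B^{-1}V+UV^\top B^{-1}\{B\Gamma_h^0B(I-\wt O\wt O^\top)\}B^{-1}V .
\]
The last term has $rc$ columns. By \eqref{keep2} and \eqref{BV}, its Frobenius norm is $o_p(\tau/\bk)=o_p(\lambda)$.

For a unit vector $x\in\mathcal M(R)$, put $P_x=I_q\otimes x^\top$. Note that $A^\top V=A^\top U$ is a square matrix whose singular values are $\asymp\lambda^{1/2}$. By (C5), uniformly in $x$,
\[
P_x\Gamma_h^0V=C\,\Cov(F_{t+h}^\top R^\top x,f_t)\,A^\top U+o(\lambda).
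\]
So (C1) and (C3) give
\begin{equation}\label{sig}
\inf_x\sum_h\|P_x\Gamma_h^0V\|_F^2\gtrsim\lambda^2 .
\end{equation}
Combining \eqref{sig} with the decomposition of $\Gamma_h^0V$ and \eqref{BV}, we obtain
\[
\Big(\inf_x\sum_h\|P_x\Gamma_h^0W_{l,h}\|_F^2\Big)^{-1}=O_p(\tau/\lambda^2).
\]
By Lemma \ref{L1} and \eqref{scale}, $\|Z_h''W_{l,h}\|_F^2=O_p(d/n)=o_p(\lambda^2/\tau)$. Also $\|\Xi_hW_{l,h}\|_F^2\le(s\rho)^2\lambda^2/\tau=o(\lambda^2/\tau)$. The last display therefore remains true with $\wh\Gamma_h(I'')$ in place of $\Gamma_h^0$. Since
\[
\wh G_r\ge\inf_xx^\top\wh M_1x\ge\pi_l\,\frac nd\,\inf_x\sum_h\|P_x\wh\Gamma_h(I'')W_{l,h}\|_F^2,
\]
it remains to prove that $1/\pi_l=O_p(\ell^2)$.

\emph{Step 3: the weight of scale $l$.} We have $\|V^\top\Gamma_h^0V\|_F=\|\Gamma_h^0V\|_F$. By \eqref{sig} and (C4), some non-random lag $h$ satisfies $\|V^\top\Gamma_hV\|\gtrsim\lambda$. Then \eqref{BV} gives $\|B\Gamma_hB\|^{-1}=O_p(\bk)$, and \eqref{keep} gives $\|L_{l,h}^\top\Gamma_hW_{l,h}\|^{-1}=O_p(\bk)$. On the other hand, Lemma \ref{L1} shows that at every scale $l'$,
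\begin{equation}\label{val}
\E_T\|L_{l',h}^\top Z_h'W_{l',h}\|_F^2\lesssim1/n .
\end{equation}
Since $n^{-1/2}\le(2^l/n)^{1/2}=o(1/\bk)$, scale $l$ is active with probability tending to one.

We now count the active scales $l'\le l$. For some constant $K_2\ge1$,
\[
\|L_{l',h}^\top\Gamma_hW_{l',h}\|_F\le K_2\lambda/\tau_{l'}=K_22^{l'}/s .
\]
Because $s^2/n\ge2^l/\Lambda$, this is at most $\frac12(2^{l'}/n)^{1/2}$ whenever $l'\le l-\log_2(4K_2^2\Lambda)$. By \eqref{val} and Markov's inequality, the probability that such a scale is active and $\mathcal G_T$ holds is $\lesssim2^{-l'}$. These bounds are summable. So the number of active scales up to $l$ is $O_p(1+\log\Lambda)$. It is also at most $l+1\le1+\log_2(s/\bk)$. Hence it is $O_p(\ell)$, and $1/\pi_l=O_p(\ell^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
In both parts $(s\rho)^2\le nk\rho^2/\Lambda\to0$, so Theorems \ref{T1} and \ref{T2} apply. In (i) they give $\wh G_{r+1}<\zeta_n<\wh G_r$ with probability tending to one, which proves the claim.

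For (ii), let $w$ be a column of some $W_{l,h}$. By \eqref{W}, on $\Omega_T$,
\[
\|\Gamma_h^0w\|^2\lesssim\min\{\lambda\,w^\top\Sigma w,\ \lambda^2\|w\|^2\}\lesssim\lambda\min(1,k/s)\asymp\lambda/\bk .
\]
Together with the bound on the right side of \eqref{noise}, this gives $\wh G_1=O_p(\Lambda)$. The ratios in \eqref{est} with $i<r$ are thus at most $(1+\wh G_1)/\wh G_r=O_p(\ell^2)$. Those with $i>r$ are at most $1+\wh G_{r+1}=O_p(1)$. The reciprocal of the ratio at $i=r$ is $O_p(\ell^2/\Lambda)$. Since $\Lambda/\ell^4\to\infty$, the maximum is attained at $r$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Parts (a), (b) and (d) follow by substitution in Theorem \ref{T3}. For (c), let
\[
\Lambda_0=\min\{n/(s\kappa),\,1/(s\rho)\}\to\infty,\qquad k=\max(1,\Lambda_0s^2/n).
\]
Then $k\le s/\kappa\le n$, so $\bk=s/k$ and $\Lambda=\max(n/s^2,\Lambda_0)$. Moreover $\ell\le1+\log\Lambda_0$ and $1+nk\rho^2=1+\Lambda(s\rho)^2\le2\Lambda/\Lambda_0$. Apply Theorem \ref{T3}(i) with $\zeta_n=\Lambda/\Lambda_0^{1/2}$.
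\end{proof}

\subsection{Proof of Theorem \ref{T4}}

Let $u_1,\dots,u_p$ be the discrete cosine basis of $\mathbb R^p$, whose entries are at most $(2/p)^{1/2}$ in absolute value. Let $v=q^{-1/2}\mathbf 1$. Let $g_{1t},g_{2t},g_{3t}$ be Gaussian MA(1) processes with unit variance and lag-one autocorrelations $1/2$, $1/2$ and $-1/2$. Let $N_t$ be $p\times q$ matrices with i.i.d.\ standard normal entries. All of these are independent. Put
\[
Y_t^0=\lambda^{1/2}g_{1t}u_1v^\top+N_t .
\]
The constant $\epsilon>0$ is chosen small in terms of the implicit constant in (a), (b) or (c). For a unit vector $u\perp u_1$, adding $\epsilon\lambda^{1/2}g_{2t}uv^\top$ to $Y_t^0$ gives a model with $(r,c)=(2,1)$. Its components are
\[
R=p^{(1-\delta)/2}(u_1,u),\qquad C=q^{(1-\omega)/2}v,\qquad F_t=(g_{1t},\epsilon g_{2t})^\top .
\]
We verify (C6) with $V=U$ throughout. In each case it suffices to find a model with $r=1$ whose law is within total variation distance $1/2$ of a mixture of models with $r=2$.

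\emph{(a)} Let $Y_t=Y_t^0+\epsilon\lambda^{1/2}g_{2t}u_2v^\top$. This is a model with $r=2$. It is also a model with $r=1$ in which the last term belongs to the noise. Indeed, the noise entries then have bounded variance, and $U^\top\Sigma_eU=1$. Also $\|\Xi_1\|_F=\epsilon^2\lambda/2\le d\rho$ and $\Xi_h=0$ for $h\ge2$.

\emph{(b)} Let $k_0=\lfloor\min(s/\kappa,p-1)\rfloor\ge1$ and $H=(u_2,\dots,u_{k_0+1})$. Add the term $(\kappa\lambda)^{1/2}H\xi_tv^\top$ to the noise, where the $\xi_t$ are i.i.d.\ $N(0,I_{k_0})$ and independent of everything else. The noise entries have variance at most $1+2\kappa\lambda k_0/d\le3$, and $\|\Sigma_e\|=1+\kappa\lambda$. This is the model with $r=1$. The alternatives add the second factor with $u=H\vartheta$, where $\vartheta$ is uniform on $\{\pm k_0^{-1/2}\}^{k_0}$.

The vectors $x_t=(1+\kappa\lambda)^{-1/2}H^\top Y_tv$ are independent of the remaining coordinates, whose law is the same in all these models. For $r=1$, the stacked vector $(x_1,\dots,x_n)$ has law $N(0,I)$. Under $\vartheta$ it has law $N(0,I+D_\vartheta)$, where
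\[
D_\vartheta=\beta\,\mathcal T\otimes\vartheta\vartheta^\top,\qquad \beta=\epsilon^2\lambda/(1+\kappa\lambda)\le\epsilon^2/\kappa,
\]
and $\mathcal T$ is the covariance matrix of $(g_{2t})_{t\le n}$, so $\|\mathcal T\|\le2$. Let $\vartheta'$ be an independent copy of $\vartheta$. Gaussian integration shows that the chi-square divergence of the mixture satisfies
\[
1+\chi^2=\E\det(I-D_\vartheta D_{\vartheta'})^{-1/2}\le\E\exp\{4n\beta^2(\vartheta^\top\vartheta')^2\}\le(1-8n\beta^2/k_0)^{-1/2}.
\]
Here we used $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, and the fact that $\vartheta^\top\vartheta'$ is sub-Gaussian with variance proxy $1/k_0$. Since $n\beta^2/k_0\lesssim\epsilon^4$, we have $\chi^2\le1$ for small $\epsilon$. The total variation distance is then at most $1/2$.

\emph{(c)} Let $\pi=(\epsilon^2/s)^{\gamma/(\gamma-1)}$ and $\beta=\pi^{1-2/\gamma}$. Let $\iota_t$ be a stationary $\{0,1\}$-valued Markov chain, independent of everything else. At each step it is redrawn from Bernoulli$(\pi)$ with probability $\beta$, and it is otherwise unchanged. For small $\epsilon$, $\pi'=P(\iota_t=\iota_{t+1}=1)\ge\pi/2$. Put $\mu^2=\epsilon^2/(s\pi')$ and
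\[
z_t=\epsilon s^{-1/2}g_{2t}+\mu\,\iota_tg_{3t},\qquad Y_t=Y_t^0+d^{1/2}z_tu_2v^\top .
\]
The lag-one autocovariance of $z_t$ is $\epsilon^2/(2s)-\mu^2\pi'/2=0$, and those at higher lags vanish. So $z_t$ is white noise. Its moment of order $2\gamma$ is bounded, because $\mu^{2\gamma}\pi\le2^\gamma$. For $h\ge2$, only the chain contributes to the mixing coefficients, and $\alpha(h)\le2\pi(1-\beta)^h$. Hence
\[
\sum_h\alpha(h)^{1-2/\gamma}\lesssim1+\pi^{1-2/\gamma}/\beta=2 .
\]
Thus $Y_t$ satisfies Assumption \ref{A1} with $r=1$, $\kappa=1$ and $\rho=0$. It coincides with the model with $r=2$ in (a) unless $\iota_t=1$ for some $t\le n$. This event has probability at most $\pi+n\beta\pi=\pi+n\epsilon^4/s^2$, which is at most $1/2$ for small $\epsilon$. \qed

\end{document}
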